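# Tight Sample Complexity of Low-Bias Q-Learning and Critic Estimation for Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of nearly unbiased estimation in distributionally robust average-reward Markov decision processes (MDPs) with $S$ states, $A$ actions, and total-variation (TV) or Wasserstein uncertainty. For these sets, the guarantees of Xu, Ganesh and Aggarwal carry two overheads: a squared logarithm from multilevel Monte Carlo, and a factor $(SA)^2$ in the critic. We show that a low-bias method can avoid either overhead, but not both. Estimating the robust Bellman operator with mean-square sup-norm error $\epsilon^2$ and bias $b\le\epsilon/2$ takes

$$\Theta\Big(\epsilon^{-2}\big[SA\log(SA)+\min\{(SA)^2K,\ SA\,K^2\}\big]\Big)$$

samples, where $K=\log(\epsilon/b)$. The lower bound covers all adaptive algorithms, holds on rapidly mixing instances, and applies to robust $Q$-functions. Under TV uncertainty, the same expression is the complexity of $Q$-learning with bias-$b$ updates. Estimating the state–action pairs independently costs more. At the truncation level of Xu, Ganesh and Aggarwal, both their critic and their $Q$-learning algorithm need $\Omega((SA)^2\epsilon^{-2})$ samples for small $\epsilon$.

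## 1 Introduction

Robust reinforcement learning uses a nominal simulator to find a policy that performs well under every nearby transition model. Its basic operation is to estimate a worst-case next-state value at each state–action pair. Under contamination uncertainty this value is affine in the nominal row, so one sample gives an unbiased estimate. Under TV or Wasserstein uncertainty it has kinks, and the plug-in estimate is biased.

Xu, Ganesh and Aggarwal [XGA26] analyze $Q$-learning and actor–critic methods for all three models under the average-reward criterion. In the two nonlinear models they use truncated multilevel Monte Carlo (MLMC) to reduce the bias to order $\epsilon^2$. This costs one logarithm in variance and another in samples per call. Their critic also acquires a factor $(SA)^2$, because a maximum over pairs is bounded by a sum. For $Q$-learning they report the factor $SA$, with problem-dependent constants.

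These overheads might come from the analysis, from MLMC, or from the low-bias requirement itself. We determine how much each source contributes.

### 1.1 Challenges and Contributions

An algorithm may stop at a data-dependent time, return rare large corrections, and move samples between pairs after seeing the data. It may also make large corrections occur together, so that the sup norm charges for them once. A lower bound therefore cannot be proved pair by pair. Write $n=SA$. Our contributions are as follows.

- **A superlinear lower bound for all algorithms.** Bias $b$ and mean-square error $\epsilon^2$ require $\Omega(n\epsilon^{-2}K\min\{n,K\})$ samples (Theorem 4.1(a)). The cost *per pair* thus grows linearly in the number of pairs until $n\approx K$.
- **Matching estimators.** Two estimators, one for each regime, determine the complexity up to constants (Theorem 4.1(b)).
- **Consequences for $Q$-learning and the critic.** Under TV uncertainty the bound holds for both methods with any bias-$b$ subroutine, and $Q$-learning can attain it. Independent calls across pairs cost $\Omega(n\epsilon^{-2}\min\{n,\epsilon/b\})$ (Theorems 5.2 and 5.4).

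These results concern low-bias methods. At $b=\epsilon/2$ our bound is $\Theta(n\epsilon^{-2}\log n)$, so it does not say that robust learning without a bias requirement has these overheads.

## 2 Related Work

MLMC was used for robust average-reward learning by Wang et al. [W+23]. Xu, Mondal and Aggarwal [XMA25] truncated it to obtain finite expected cost, and [XGA26] uses their estimator. Later work gives minimax-optimal plug-in methods [YCC26], guarantees under weak communication [LCS26], and efficient discounted robust $Q$-learning [JL26]. Those guarantees concern the error of the output and do not require its bias to be smaller.

Randomized debiasing was developed in [RG15, BG15]. It has finite variance and finite expected cost for smooth functions of a mean [BGP19]. Without smoothness, the usual construction pays a squared logarithm. An example is the $O(\epsilon^{-2}\log^2(1/b))$ bound of Asi et al. [A+21] for estimating a strongly convex minimizer. Our first estimator is a Rao–Blackwellized form of [BG15]. The second combines it with Hodges-type thresholding and data-dependent sampling near the kink, an idea also used in nested simulation [GH19].

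Obstructions to unbiasedness are classical. Doss and Sethuraman [DS89] show that removing bias can force the variance to diverge. Hirano and Porter [HP12] prove impossibility results for nondifferentiable functionals. Nacu and Peres [NP05] relate smoothness to the running time of coin simulations. We know of no earlier result that determines the joint dependence on dimension, bias and expected sequential cost.

## 3 Setting

Consider an $(s,a)$-rectangular robust MDP with $S,A\ge2$, known rewards $r\in[0,1]$, and an unknown nominal kernel. For a nominal row $p$ with uncertainty set $\mathcal P(p)$, let $\sigma_p(V)=\min_{q\in\mathcal P(p)}q^\top V$. Let $\sigma(V)\in\mathbb R^{S\times A}$ be the table of these values. With $V_Q(s)=\max_aQ(s,a)$, the optimal Bellman operator and the $Q$-function of a policy are

$$\mathbf H[Q]=r+\sigma(V_Q),\qquad Q^\pi=r-g^\pi+\sigma(V^\pi).$$

Here $g^\pi$ is the robust average reward and $V^\pi$ is the robust relative value function. The optimal $Q^*$ solves $g^*+Q^*=\mathbf H[Q^*]$. We normalize $V^\pi(0)=0$ and $Q^*(0,0)=0$, and write $\|V\|_{\rm sp}=\max V-\min V$.

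**Total variation uncertainty set.** Here $\mathcal P(p)=\{q:\frac12\|q-p\|_1\le\delta\}$ with $0<\delta\le1/4$. Put $u=\bar u=\delta$.

**Wasserstein uncertainty set.** Let $d$ be a metric on the states, with smallest and largest nonzero values $d_{\min}$ and $d_{\max}$. Here $\mathcal P(p)=\{q:W_\ell(p,q)\le\delta\}$ with $1\le\ell<\infty$ and $0<\delta\le d_{\min}/4$. Put $u=(\delta/d_{\min})^\ell$ and $\bar u=(\delta/d_{\max})^\ell$. Duality [GK23] gives

$$\sigma_p(V)=\sup_{\lambda\ge0}\Big\{-\lambda\delta^\ell+\mathbb E_{s\sim p}\min_y\big[V(y)+\lambda d(s,y)^\ell\big]\Big\}.\tag{1}$$

These ranges contain all positive radii allowed in [XGA26]. Constants $c,C>0$ depend only on $u,\bar u$ and may change between lines.

An algorithm repeatedly chooses a pair and receives a nominal next state. Its choices and stopping time may depend on all earlier samples and on a random seed. Its *cost* on a class of MDPs is the supremum of its expected number of samples.

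**Definition 3.1.** An *$(\epsilon,b)$-estimator* of a table $F$ on a class of MDPs is an algorithm whose output satisfies, on every member,

$$\mathbb E\|\hat F-F\|_\infty^2\le\epsilon^2,\qquad \|\mathbb E\hat F-F\|_\infty\le b.$$

Throughout, $0<b\le\epsilon/2$, $K=\log(\epsilon/b)$, and

$$\Psi(\epsilon,b)=n\epsilon^{-2}\big(\log n+K\min\{n,K\}\big).$$

**The hard family $\mathcal M$.** Label states and actions from $0$. In the Wasserstein case, let state $1$ belong to a closest pair of states. Put $V^\circ=\frac12\mathbf 1_{\{1\}}$.

- A pair $i=(s,a)$ with $s\ne0$ and $a\ne0$ is a *coin*. It has reward $0$. It moves to state $1$ with probability $u+\theta_i$ and to state $0$ otherwise, where $\theta_i\in[-u/2,u/2]$ is unknown.
- Every other pair has reward $\frac12+V^\circ(s)$. Its row $\nu$ is the equal mixture of the point mass at $0$ and the uniform distribution.

There are $(S-1)(A-1)\ge n/4$ coins. Let $\pi_0$ always play action $0$.

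**Lemma 3.2.** *The following hold on $\mathcal M$.*

1. *$Q^*=Q^{\pi_0}$, the gain $g^*$ does not depend on $\theta$, and $\sigma(V^\circ)_i=Q^*_i+g^*=\frac12(\theta_i)_+$ for every coin $i$.*
2. *$\mathbf H$ is a $\frac34$-contraction in $\|\cdot\|_{\rm sp}$. Every admissible kernel has mixing time at most $5$ under every stationary policy.*
3. *The ergodicity and overlap assumptions of [XGA26] hold. So do its radius restrictions if $\delta<1/(16S)$ for TV, or $\delta<d_{\min}/(16S)$ for Wasserstein.*

The TV radius restrictions of [XGA26] force $\delta<1/(2S)$ on every MDP. At a fixed radius, the regime covered by all their hypotheses therefore has bounded $S$ and arbitrary $A$. Our bounds allow both to grow.

## 4 Low-Bias Estimation of the Robust Bellman Operator

**Theorem 4.1.** *Consider TV or Wasserstein uncertainty.*

*(a) If $\epsilon\le u/100$, every $(\epsilon,b)$-estimator of $\sigma(V^\circ)$, $Q^*$ or $Q^{\pi_0}$ on $\mathcal M$ has cost at least $c\,\Psi(\epsilon,b)$.*

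*(b) If $\epsilon\le1$ and $\|V\|_{\rm sp}\le1$, there is an $(\epsilon,b)$-estimator of $\sigma(V)$, valid for all nominal kernels, with cost at most $C\,\Psi(\epsilon,b)$.*

At the bias level $b=\epsilon^2$ used in [XGA26], the complexity is $\Theta((SA)^2\epsilon^{-2}\log(1/\epsilon))$ when $\log(1/\epsilon)\ge SA$. Otherwise it is at least of order $SA\,\epsilon^{-2}\log^2(1/\epsilon)$. Under contamination, sample means estimate $\sigma(V)$ without bias at cost $O(n\epsilon^{-2}\log n)$.

### 4.1 The lower bound

The main step concerns coins alone. Its bias hypothesis is mostly one-sided, which lets us apply it to $Q$-learning later.

**Proposition 4.2.** *Let $0<\epsilon\le u/4$, $b'>0$, and $m=\lfloor\log_2(\epsilon/(8b'))\rfloor\ge1$. An algorithm tosses $n'$ coins with heads probabilities $u+\theta_i$ and returns $Y\in\mathbb R^{n'}$. Suppose that for every $\theta\in[-\epsilon,\epsilon]^{n'}$ it makes at most $\mathsf N$ tosses in expectation, $\mathbb E_\theta\|Y\|_\infty^2\le M^2$, and*

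$$\mathbb E_\theta Y_i\ge(\theta_i)_+-b'\ \text{ for all } i,\qquad \mathbb E_\theta Y_i\le b'\ \text{ whenever }\theta_i=0.$$

*Then $\mathsf NM^2\ge c\,n'm\min\{n',m\}$.*

*Proof sketch.* Place each coin independently, either at the kink or at one of $m$ dyadic distances from it. To remove the bias at distance $h$, the algorithm must sometimes toss the coin long enough to detect a shift of size $h$. It does not know the distance, so each scale it explores is the right one with probability about $1/m$. Ordering the detections in time and changing measure at the later one shows that they cannot be strongly synchronized. Cauchy–Schwarz turns this into a lower bound on the sup norm. ∎

The full proof is in Appendix A.3.

### 4.2 Matching estimators

Both support functions are mixtures of one-dimensional kinks.

**Lemma 4.3.** *Let $\min V=0$ and $\max V\le1$. Put $\omega=1$ for TV and $\omega=1/\bar u$ for Wasserstein. There are functions $f_x$ from states to $[0,1]$, independent of $p$, such that*

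$$\sigma_p(V)=\omega\int_0^1(p^\top f_x-\bar u)_+\,dx.$$

*For TV, $f_x=\mathbf 1\{V>x\}$.*

A next state $s'$ and an independent uniform variable $U'$ give a toss $\mathbf 1\{U'\le f_x(s')\}$ for every $x$ at once. Given $t$ samples, let $\hat p_x$ be the fraction of heads and put

$$\Gamma_t=\int_0^1(\hat p_x-\bar u)_+\,dx.$$

Given $2t$ samples, let $\Delta_t$ be $\Gamma_{2t}$ minus the average of $\Gamma_t$ over all subsets of $t$ samples. This average can be computed from hypergeometric probabilities.

**Algorithm 1: Shared-level estimator.** Input: accuracy $\alpha$ and depth $m$.

1. Set $t_0=\lceil(2m+\log n)/\alpha^2\rceil$, $t_k=2^kt_0$ and $q_k=m/(\alpha^2t_k)$.
2. Compute $\Gamma_{t_0}$ at every pair.
3. Draw **one** level $J$ for the whole table, with $\mathbb P(J=k)=q_k$ for $0\le k<m$. With the remaining probability, draw no level.
4. Using fresh samples, return $\omega(\Gamma_{t_0}+\Delta_{t_J}/q_J)$ at every pair. Omit the correction if no level was drawn.

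The second estimator treats one coin with heads probability $\bar u+\theta$. A *centered batch* is the fraction of heads in fresh tosses, minus $\bar u$.

**Algorithm 2: Adaptive estimator of $\theta_+$.** Input: accuracy $\alpha$ with $1/\alpha\in\mathbb N$, and depth $m$.

1. Set $a_k=2^{-k}\alpha$, $t_k=m/a_k^2$, $q_1=1$ and $\chi_0=0$. Draw $U$ uniformly from $[0,1]$.
2. For $k=1,\dots,m$, as long as $U\le q_k$:
   - Draw two centered batches $\xi_k,\xi'_k$ of size $t_k$.
   - Set $\chi_k=\mathbf 1\{\xi_k>a_k\}$ and $y_k=(\chi_k-\chi_{k-1})\xi'_k/q_k$.
   - Set $q_{k+1}=\min\big\{q_k,\ \alpha^{-2}\big(\xi_k^2\,\mathbf 1\{|\xi_k|\le4a_k\}+1/t_k\big)\big\}$.
3. Return $\sum_ky_k$, with $y_k=0$ at levels that were not run.

*Proof sketch of Theorem 4.1(b).* The corrections in Algorithm 1 are surely bounded and occur together. This gives cost $O(n\epsilon^{-2}(\log n+K^2))$. In Algorithm 2, at most three correction levels contribute appreciable variance, and the adaptive rule reaches them often enough. One pair then costs $O(K/\alpha^2)$. Taking $\alpha\asymp\epsilon/\sqrt n$ gives total cost $O(n^2\epsilon^{-2}K)$. ∎

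Details are in Appendices A.6 and A.7.

## 5 Q-Learning and Actor-Critic

We now bound the cost of complete methods whose *subroutine* has low bias. No bias condition is placed on their final output.

**Definition 5.1.** An *averaging scheme with bias $b$* has deterministic weights $w_0,\dots,w_T\ge0$. In round $t$ it chooses $V_t$ from its history $\mathcal F_{t-1}$ and computes a table $\hat\sigma_t$ from fresh samples. These variables are square integrable, and every pair $i$ satisfies

$$\big|\mathbb E[\hat\sigma_{t,i}\mid\mathcal F_{t-1}]-\sigma(V_t)_i\big|\le b\operatorname{osc}_i(V_t).\tag{2}$$

Here $\operatorname{osc}_i$ is the span over the support of nominal row $i$. The output is $\hat Q=w_0r+\sum_{t=1}^Tw_t\hat\sigma_t$, plus a possibly random multiple of the all-ones vector.

The scheme is *separable with per-call cost $B$* if the entries of each $\hat\sigma_t$ are independent runs of one routine. That routine sees only $V_t$ and samples of its own row. For every row and input, it satisfies (2) and uses at most $B$ samples in expectation.

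This covers both methods of [XGA26]. Their $Q$-learning algorithm, started at zero with deterministic stepsizes $\eta_t\in[0,1]$, has $w_t=\eta_t\prod_{j>t}(1-\eta_j)$. Their critic has $w_t=1/T$, with every $V_t$ equal to a previously estimated value function.

Their MLMC routine with truncation level $N_{\max}$ uses $N_{\max}+2$ samples in expectation. Its mean is that of the plug-in estimate from $2^{N_{\max}+1}$ samples. By Lemma 4.3, it satisfies (2) under TV with $b=2^{-N_{\max}/2}$: each threshold contributes at most one standard deviation of $\hat p_x$, and thresholds outside the range of $V$ on the support contribute nothing.

**Theorem 5.2.** *Consider TV uncertainty, $n\ge32$ and $\epsilon\le u/100$. Suppose an averaging scheme with bias $b$ satisfies $\mathbb E\|\hat Q-Q^*\|_\infty^2\le\epsilon^2$ on $\mathcal M$.*

*(a) Its cost is at least $c\,\Psi(\epsilon,b)$.*

*(b) If it is separable, then $nTB\ge c\,n\epsilon^{-2}\min\{n,\epsilon/b\}$.*

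The theorem also covers Wasserstein balls for the discrete metric, which are TV balls.

*Proof sketch.* Differences between entries of $\hat Q$ inherit the kink, so Proposition 4.2 gives (a). For (b), a cheap low-bias routine must sometimes return a large value. Two identical coins expose these values as jumps of a martingale. With many independent calls, the largest jump is too large to average out. ∎

**Corollary 5.3.** *In this setting, let $2^{-N_{\max}/2}\le\epsilon^2$, the order prescribed in [XGA26]. To reach mean-square error $\epsilon^2$ on $\mathcal M$, their critic for $\pi_0$ needs at least*

$$c\,SA\,\epsilon^{-2}\min\{SA,1/\epsilon\}$$

*expected samples. So does their $Q$-learning algorithm, started at zero with any deterministic stepsizes in $[0,1]$.*

This is Theorem 5.2(b) with $b=\epsilon^2$. For $\epsilon\le1/(SA)$, it shows that the factor $(SA)^2$ in their critic bound is real. Their $Q$-learning theorem permits problem-dependent constants and is not contradicted. On $\mathcal M$, however, those constants must absorb a second factor $SA$ up to logarithms, although the mixing time is at most $5$ and the contraction factor is $3/4$.

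Changing the subroutine attains the bound in Theorem 5.2(a).

**Theorem 5.4.** *Consider TV or Wasserstein uncertainty and $\epsilon\le1$. Suppose $\mathbf H$ is a $\gamma$-contraction in a semi-norm with $\|\cdot\|_{\rm sp}\le\|\cdot\|_H\le\kappa\|\cdot\|_{\rm sp}$. Then $Q$-learning with unit stepsizes and the estimators of Section 4.2 achieves $\mathbb E\|Q_T-Q^*\|_\infty^2\le\epsilon^2$ at cost $O_{\gamma,\kappa,\bar u}(\Psi(\epsilon,b))$. Each update has conditional bias at most $b\|V_t\|_{\rm sp}$, and under TV it satisfies (2).*

The contraction theorem of [XGA26] supplies such a semi-norm under their assumptions. On $\mathcal M$ one can take $\gamma=3/4$ and $\kappa=1$. Proofs for this section are in Appendix B.

## 6 Conclusion

Low-bias estimation of a TV or Wasserstein robust Bellman operator costs $\Theta(\Psi(\epsilon,b))$ samples. Sharing randomness across pairs removes the quadratic dependence on $SA$, and adaptive sampling removes one logarithm. No algorithm obtains both savings. Independent MLMC calls pay the quadratic factor at high accuracy, in $Q$-learning as well as in the critic. The sharp dependence on the radius and the mixing time remains open.

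## References

- [A+21] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- [BG15] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
- [BGP19] J. Blanchet, P. Glynn, Y. Pei. Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.
- [DS89] H. Doss, J. Sethuraman. The price of bias reduction when there is no unbiased estimate. Annals of Statistics, 1989.
- [GH19] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. SIAM/ASA Journal on Uncertainty Quantification, 2019.
- [GK23] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. Mathematics of Operations Research, 2023.
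- [HP12] K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. Econometrica, 2012.
- [JL26] Y. Jiao, G. Li. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- [LCS26] C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
- [NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Annals of Applied Probability, 2005.
- [RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- [W+23] Y. Wang, A. Velasquez, G. Atia, A. Prater-Bennette, S. Zou. Model-free robust average-reward reinforcement learning. ICML, 2023.
- [XGA26] Y. Xu, S. Ganesh, V. Aggarwal. Efficient Q-learning and actor-critic methods for robust average-reward reinforcement learning. UAI, 2026. arXiv:2506.07040.
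- [XMA25] Y. Xu, W. U. Mondal, V. Aggarwal. Finite-sample analysis of policy evaluation for robust average reward reinforcement learning. arXiv:2502.16816.
- [YCC26] Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.

## Appendix A: Missing Proofs for Sections 3 and 4

For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

### A.1 Proof of Lemma 3.2

Each nominal row puts mass at least $1/2$ on state $0$, and the adversary can move at most $u\le1/4$. So every admissible row puts mass at least $1/4$ there. The $\ell_1$ distance to stationarity after five steps is therefore at most $2(3/4)^5<1/2$.

Let $f=V_{Q_1}-V_{Q_2}$. Each entry of $\mathbf H[Q_1]-\mathbf H[Q_2]$ lies between $\min_qq^\top f$ and $\max_qq^\top f$, with $q$ ranging over admissible rows. It therefore lies in $\frac14f(0)+\frac34[\min f,\max f]$. Since $\|f\|_{\rm sp}\le\|Q_1-Q_2\|_{\rm sp}$, part 2 follows. The same argument applies to a fixed policy, so the normalized Bellman solutions are unique.

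The adversary can remove exactly $\min\{u,p(1)\}$ from state $1$. Hence $\sigma_p(V^\circ)=\frac12(p(1)-u)_+$. Set $g=\frac12+\sigma_\nu(V^\circ)$ and $Q=r-g+\sigma(V^\circ)$. Then $Q(s,a)=V^\circ(s)$ away from the coins, and $Q_i=\frac12(\theta_i)_+-g<0$ at the coins. Thus $V_Q=V^\circ$ and $\pi_0$ is greedy, which proves part 1.

The overlap assumption holds in one step with constant $1/2$. Under any policy, every two-step nominal transition probability is at least $\frac12\cdot\frac1{2S}$, by passing through state $0$. This gives irreducibility and aperiodicity. With two steps and entrywise bound $1/(4S)$, the TV radius thresholds of [XGA26] are at least $1/(16S)$. Their Wasserstein thresholds are these multiplied by $d_{\min}$. ∎

### A.2 A change-of-measure lemma

Consider a coin-tossing algorithm with finite expected cost. Let $W_t$ be the number of heads in the first $t$ tosses of coin $i$, minus $ut$. Define the *progress* of this coin after $t$ tosses as

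$$\max\Big\{\sqrt t,\ \max_{j\le t}|W_j|\Big\}.$$

Progress is nondecreasing and grows by at most $1$ per toss. Let $R_i$ be its final value and $N_i$ the number of tosses of coin $i$. Let $\tau_i^h$ be the step of the algorithm at which this progress first exceeds $1/h$, or $\infty$ if it never does.

**Lemma A.1.** *Fix the other coins, and write $\mathbb E_z$ for expectation when $\theta_i=z$. Let $0<h\le u/4$.*

1. *$\mathbb E_0R_i^2\le2\,\mathbb E_0N_i$.*
2. *If $\Phi\ge0$ is determined by the history up to $\tau_i^h$, then $\mathbb E_{\pm h}[\Phi;hR_i>1]\le C\,\mathbb E_0[\Phi;hR_i>1]$.*
3. *Every output $X$ that is integrable under the three laws satisfies*

$$(\mathbb E_h+\mathbb E_{-h}-2\mathbb E_0)X\le Ch^2\,\mathbb E_0[|X|R_i^2;hR_i\le1]+(\mathbb E_h+\mathbb E_{-h}+2\mathbb E_0)[|X|;hR_i>1].$$

*Proof.* Put $v=u(1-u)$. When $\theta_i=0$, the centered head count is a martingale in the algorithm's time, with total predictable variation $vN_i$. Doob's inequality gives $\mathbb E_0R_i^2\le(1+4v)\mathbb E_0N_i$, proving 1.

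Consider a history with $t$ tosses of coin $i$ and progress $R$. Its likelihood ratio is

$$L_\pm=\prod_{j\le t}\big(1\pm h(W_j-W_{j-1})/v\big).$$

Since $h/v\le1/2$, we have $|\log L_\pm\mp hW_t/v|\le th^2/v^2$. If $hR\le2$, expanding the exponential gives

$$L_\pm\le C,\qquad |L_++L_--2|\le Ch^2R^2,$$

because the terms linear in $W_t$ cancel.

At time $\tau_i^h$ we have $hR\le1+h\le2$, which proves 2. For 3, apply the second estimate to the final history on $\{hR_i\le1\}$, and use the triangle inequality on the complement. ∎

### A.3 Proof of Proposition 4.2

Let $h_k=2^{-k}\epsilon$ for $1\le k\le m$, so $h_k\ge8b'$. Draw the $\theta_i$ independently. Each is $0$ with probability $1/2$ and takes each value $\pm h_k$ with probability $1/(4m)$. Unsubscripted expectations include this prior. Define

$$D_i=R_i\mathbf 1\{\theta_i=0\},\qquad Z_i=|\theta_i|^{-1}\mathbf 1\{|\theta_i|R_i>1\},$$

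with $Z_i=0$ when $\theta_i=0$. Put $D=\sum_iD_i$ and $Z=\sum_iZ_i$. Lemma A.1(1) and Cauchy–Schwarz give

$$\sum_i\mathbb ED_i^2\le2\mathsf N,\qquad \|D\|_2^2\le2n'\mathsf N.\tag{3}$$

For every $R\ge0$, geometric summation gives

$$\sum_{k:\,h_kR\le1}h_kR^2\le2R,\qquad\sum_{k:\,h_kR>1}h_k^{-1}\le2R,\qquad\sum_{k:\,h_kR>1}h_k^{-2}\le2R^2.\tag{4}$$

**Step 1: the kink at every scale.** Fix $i$ and the other parameters. The hypotheses imply

$$(\mathbb E_{h_k}+\mathbb E_{-h_k}-2\mathbb E_0)Y_i\ge h_k-4b'\ge h_k/2.$$

Apply Lemma A.1(3), divide by $h_k$, sum over $k$ using (4), and average over the other parameters. This gives

$$m/2\le C\,\mathbb E[|Y_i|D_i]+4m\,\mathbb E[|Y_i|Z_i].$$

Sum over $i$, bound $|Y_i|$ by $\|Y\|_\infty$, and apply Cauchy–Schwarz:

$$n'm\le CM\big(\|D\|_2+m\|Z\|_2\big).\tag{5}$$

**Step 2: the second moment of $Z$.** Let $\tau_i=\tau_i^{|\theta_i|}$, with $\tau_i=\infty$ if $\theta_i=0$. Then $Z_i>0$ exactly when $\tau_i<\infty$. Each step tosses one coin, so the finite $\tau_i$ are distinct. Hence

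$$Z^2=\sum_j\Big(Z_j^2+2Z_j\sum_{i:\,\tau_i<\tau_j}Z_i\Big).\tag{6}$$

Fix $j$ and all parameters except $\theta_j$. The variable

$$\Phi_h=\sum_{i\ne j:\ \theta_i\ne0}|\theta_i|^{-1}\mathbf 1\{\tau_i<\tau_j^h\}$$

is determined by the history up to $\tau_j^h$, and $\Phi_h\le Z$. By Lemma A.1(2) and (4), the conditional expectation of the $j$th term of (6) is

$$\frac1{4m}\sum_{k,\pm}\mathbb E_{\pm h_k}\big[h_k^{-2}+2h_k^{-1}\Phi_{h_k};\,h_kR_j>1\big]\le\frac Cm\,\mathbb E_0\big[R_j^2+R_jZ\big].$$

Average over the other parameters, use $\mathbb P(\theta_j=0)=1/2$, and sum over $j$:

$$\|Z\|_2^2\le\frac Cm\Big(\sum_j\mathbb ED_j^2+\mathbb E[DZ]\Big)\le\frac Cm\big(\mathsf N+\|D\|_2\|Z\|_2\big).$$

Since $Z$ is bounded, solving this quadratic inequality gives

$$m\|Z\|_2\le C\big(\sqrt{m\mathsf N}+\|D\|_2\big).$$

**Step 3: conclusion.** Substituting into (5) and using (3) yields $n'm\le CM\sqrt{\mathsf N(n'+m)}$. Therefore

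$$\mathsf NM^2\ge c\,\frac{(n'm)^2}{n'+m}\ge \frac c2\,n'm\min\{n',m\}.\qquad∎$$

### A.4 Proof of Theorem 4.1(a)

The non-coin rows are known and can be simulated. By Lemma 3.2, an estimator of any of the three tables gives a vector $Y$, indexed by the $n'\ge n/4$ coins, with

$$\mathbb E\|Y-\theta_+\|_\infty^2\le4\epsilon^2,\qquad\|\mathbb EY-\theta_+\|_\infty\le2b.$$

We first prove the bound $cn\epsilon^{-2}\log n$ without using the bias condition. Restrict $\theta$ to $\{0,13\epsilon\}^{n'}$, and round $Y$ to a point $\hat\theta$ of this set. Markov's inequality gives $\mathbb P_\theta(\hat\theta=\theta)\ge0.9$.

Let $\theta^i$ be $\theta$ with coordinate $i$ flipped, and put $z_i=\mathbb P_\theta(\hat\theta=\theta^i)$. Then $\sum_iz_i\le0.1$. The chain rule and data processing for relative entropy, as in [KCG16, Lemma 1], give

$$C\epsilon^2\,\mathbb E_{\theta^i}N_i\ge\mathrm{KL}(\mathbb P_{\theta^i}\|\mathbb P_\theta)\ge0.9\log(1/z_i)-\log2.$$

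By convexity, the right sides sum to at least $\frac12n'\log(10n')$. Average over uniform $\theta$. Since each $\theta^i$ is also uniform, the cost is at least $cn\epsilon^{-2}\log n$.

If $b>\epsilon/128$, then $K$ is bounded and this proves the theorem. Otherwise, also apply Proposition 4.2 with $b'=2b$ and $M=3\epsilon$. Here $m\ge cK$, and the larger of the two bounds is at least $c\Psi$. ∎

### A.5 Proof of Lemma 4.3

For TV, we have $q^\top V=\int_0^1q(V>x)\,dx$, and every admissible $q$ satisfies $q(V>x)\ge(p(V>x)-\delta)_+$. Moving the highest-valued $\delta$ units of mass to a minimizer of $V$ gives equality for all $x$.

For Wasserstein, let $\psi(\lambda)$ be the objective in (1). It is concave and piecewise linear, with $\psi(0)=0$ and $\psi(\lambda)\le1-\lambda\delta^\ell$. Its maximum is therefore attained in $[0,\delta^{-\ell}]$ and equals $\int_0^{\delta^{-\ell}}\psi'(\lambda)_+\,d\lambda$.

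Let $y_\lambda(s)$ be the inner minimizer, with ties broken in a fixed order. For almost every $\lambda$,

$$\psi'(\lambda)=\mathbb E_{s\sim p}\,d(s,y_\lambda(s))^\ell-\delta^\ell.$$

Substitute $\lambda=x\delta^{-\ell}$ and set $f_x(s)=(d(s,y_\lambda(s))/d_{\max})^\ell$. ∎

### A.6 Analysis of Algorithm 1

Shift $V$ so that $\min V=0$, and put $\Gamma=\sigma_p(V)/\omega$. The positive part is $1$-Lipschitz, so

$$|\mathbb E\Gamma_t-\Gamma|\le\frac1{2\sqrt t},\qquad|\Delta_t|\le\frac1{2\sqrt t}\ \text{ surely}.$$

The second bound holds because the mean of a random $t$-subset of $2t$ fixed bits has variance at most $1/(4t)$. Also $\mathbb E\Delta_t=\mathbb E\Gamma_{2t}-\mathbb E\Gamma_t$.

The level probabilities are valid, since $\sum_kq_k\le2m/(\alpha^2t_0)\le1$. By telescoping, the output has mean $\omega\,\mathbb E\Gamma_{t_m}$. Its bias is at most $\omega\alpha2^{-m/2}$.

Changing one sample changes $\Gamma_t$ by at most $1/t$. McDiarmid's inequality and a union bound over the pairs give

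$$\mathbb E\|\Gamma_{t_0}-\Gamma\|_\infty^2\le\frac{C\log n}{t_0}\le C\alpha^2.$$

Because the level is shared, the correction satisfies

$$\mathbb E\|\Delta_{t_J}/q_J\|_\infty^2\le\sum_{k<m}\frac1{4t_kq_k}=\frac{\alpha^2}4.$$

The cost is $n(t_0+\sum_k2t_kq_k)=n(t_0+2m^2/\alpha^2)$. Choosing $\alpha=c\epsilon$ and $m=\lceil2\log_2(\epsilon/b)\rceil$ gives an $(\epsilon,b)$-estimator with cost at most

$$Cn\epsilon^{-2}(\log n+K^2).\tag{7}$$

### A.7 Analysis of Algorithm 2 and proof of Theorem 4.1(b)

**Lemma A.2.** *For every heads probability, Algorithm 2 has bias at most $2^{1-m}\alpha$ and expected cost at most $Cm/\alpha^2$. Moreover,*

$$\|y_1-\theta_+\|_2+\sum_{k\ge2}\|y_k\|_2\le C\alpha.$$

*Proof.* For the analysis, generate all batches in advance, independently of $U$. Hoeffding's inequality gives $\mathbb P(\pm(\xi_k-\theta)\ge z)\le e^{-2t_kz^2}$. In particular,

$$e_k:=\mathbb P(\chi_k\ne\mathbf 1\{\theta>0\})\le e^{-t_k\theta^2/2}\qquad\text{if }|\theta|>2a_k.\tag{8}$$

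**Bias.** Integrating over $U$ and the $\xi'_k$ shows that the mean is $\theta\,\mathbb E\chi_m$. By (8), the bias is $|\theta|e_m\le\max\{2a_m,t_m^{-1/2}\}=2a_m$.

**Cost.** Since $t_{k+1}=4t_k$, the expected cost is at most

$$2t_1+8\alpha^{-2}\sum_{k<m}\big(1+t_k\,\mathbb E[\xi_k^2;|\xi_k|\le4a_k]\big).$$

If $|\theta|\le8a_k$, use $t_k\mathbb E\xi_k^2\le1+t_k\theta^2$. Over these $k$, the terms $t_k\theta^2$ sum to at most $128m$. If $|\theta|>8a_k$, then $t_k\mathbb E[\xi_k^2;|\xi_k|\le4a_k]\le16me^{-32m}\le1$. The total is at most $Cm/\alpha^2$.

**Second moments.** By (8), $\mathbb E(y_1-\theta_+)^2\le1/t_1+\theta^2e_1\le C\alpha^2$. For $k\ge2$,

$$\mathbb Ey_k^2\le(\theta^2+1/t_k)\,\mathbb E[q_k^{-1};\chi_k\ne\chi_{k-1}],\qquad q_k^{-1}\le\alpha^2t_k.\tag{9}$$

We distinguish three cases.

*Case $|\theta|\le a_k/2$.* Each of $\chi_k,\chi_{k-1}$ equals $1$ with probability at most $e^{-m/2}$. Thus $\mathbb Ey_k^2\le2\alpha^2(m+1)e^{-m/2}\le C\alpha^2/m^2$.

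*Case $|\theta|>4a_k$.* Put $z=t_k\theta^2>16m$. By (8) and (9), $\mathbb Ey_k^2\le2\alpha^2(z+1)e^{-z/8}\le C\alpha^2/m^2$.

*Case $a_k/2<|\theta|\le4a_k$.* This occurs for at most three $k$. Here $1/t_k\le4\theta^2$ and $|\theta|\le\alpha$. For $j<k$, the event $|\xi_j-\theta|\le|\theta|/2$ implies $|\theta|/2\le|\xi_j|\le3a_j$. The definition of $q_k$ therefore gives

$$\frac{\theta^2}{q_k}\le4\alpha^2+\alpha^2\sum_{j<k}t_j\theta^2\,\mathbf 1\{|\xi_j-\theta|>|\theta|/2\}.$$

The sum has expectation at most $2\sum_jt_j\theta^2e^{-t_j\theta^2/2}\le C$, because $t_j$ grows geometrically. So $\mathbb Ey_k^2\le C\alpha^2$.

Summing the norms over the three cases proves the lemma. ∎

To estimate one entry of $\sigma(V)$, apply Algorithm 2 to the coins of Lemma 4.3 as follows. Compute $\int_0^1y_1(x)\,dx$, using the same $2t_1$ samples for all $x$. Independently, draw a uniform $X\in[0,1]$ and run the algorithm on coin $X$. Return

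$$\omega\Big(\int_0^1y_1(x)\,dx+\sum_{k\ge2}y_k(X)\Big).$$

By Lemma A.2 and Minkowski's inequality, this has bias at most $2^{1-m}\omega\alpha$, mean-square error at most $C\alpha^2$, and cost at most $Cm/\alpha^2$.

Take $1/\alpha=\lceil C\sqrt n/\epsilon\rceil$ and $m=\lceil\log_2(\epsilon/b)\rceil$. Bounding the squared sup norm by the sum over entries gives an $(\epsilon,b)$-estimator with cost at most $Cn^2\epsilon^{-2}K$. The smaller of this and (7) is at most $C\Psi(\epsilon,b)$. ∎

For general $V$, rescale by $\|V\|_{\rm sp}$. Under TV, both constructions bound the bias separately for each $x$, and both are exact when $p(V>x)\in\{0,1\}$. They therefore satisfy (2).

## Appendix B: Missing Proofs for Section 5

### B.1 Proof of Theorem 5.2

Let $\sigma^{z}$ be the TV support function of a coin with parameter $z$, and put $x=V(1)-V(0)$. The adversary moves the highest-valued mass $\delta$ to a minimizer of $V$. So $\sigma^z(V)-\delta\min V-(1-\delta)V(0)$ equals $xz_+$ if $x\ge0$, and $x(\delta+z)$ if $x<0$. With $x_-=(-x)_+$, this gives

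$$\sigma^z(V)-\sigma^0(V)=x_+z_+-x_-z.\tag{10}$$

Every coin has $\operatorname{osc}_i(V)=|x|$. Put $x_t=V_t(1)-V_t(0)$ and $X_\pm=\sum_{t\ge1}w_t(x_t)_\pm$.

Given a reference coin $o$ with $\theta_o=0$, let $Y_i=\hat Q_i-\hat Q_o$. Coins have equal rewards, so

$$Y_i=\sum_tw_t(\hat\sigma_{t,i}-\hat\sigma_{t,o}),\qquad\mathbb E\max_i\big|Y_i-\tfrac12(\theta_i)_+\big|^2\le4\epsilon^2.\tag{11}$$

**Part (a).** Fix three coins at $0$, $u/2$ and $-u/2$. The remaining coins, at least $n/8$ of them, have arbitrary parameters in $[-\epsilon,\epsilon]$. Let $\mu_\pm=\mathbb EX_\pm$. By (2), (10) and (11),

$$|\mathbb EY_i-\mu_+(\theta_i)_++\mu_-\theta_i|\le2b(\mu_++\mu_-).\tag{12}$$

Put $e=2\epsilon+2b(\mu_++\mu_-)$. Applying (11) and (12) to the coins at $-u/2$ and $u/2$ gives

$$\mu_-\le2e/u,\qquad|\mu_+-\mu_--\tfrac12|\le2e/u.$$

Hence $\mu_++\mu_-\le\frac12+6e/u$. Since $2b\le\epsilon\le u/100$, it follows that $\mu_++\mu_-\le1$ and $\mu_+-\mu_-\ge1/4$.

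By (12), $4Y$ satisfies Proposition 4.2 on the remaining coins, with $b'=8b$ and $M=10\epsilon$. This gives cost at least $cn\epsilon^{-2}K\min\{n,K\}$ when $b\le\epsilon/128$. The bound $cn\epsilon^{-2}\log n$ from Appendix A.4 needs no bias condition. Together these prove (a).

**Part (b).** Set $h=\max\{8b,\epsilon/n\}$, so $h\le4\epsilon$. It suffices to show that $TB\ge c/(h\epsilon)$.

*Step 1: one call has a heavy tail.* Fix an input $V$ with $x>0$, and normalize the routine's output as $G=(\hat\sigma-\sigma^0(V))/x$. Then $|\mathbb E_zG-z_+|\le b$, so

$$(\mathbb E_h+\mathbb E_{-h}-2\mathbb E_0)G\ge h/2.$$

Lemma A.1(1,2) and Markov's inequality show that the progress exceeds $1/h$ with probability at most $Ch^2B$ under each of the three laws. By Lemma A.1(3), the second difference of $G$ clipped to $[-2y,2y]$ is therefore at most $Cyh^2B$. Choose $y=c_1/(hB)$ with $c_1$ small enough that this is at most $h/4$. The unclipped remainder must then satisfy

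$$\sum_{z\in\{0,\pm h\}}\mathbb E_z(|G|-2y)_+\ge h/8.$$

If $y<2h$, then $B>c_1/(2h^2)\ge c/(h\epsilon)$ and we are done. Otherwise $|\mathbb E_zG|\le2h\le y$. For an independent copy $G'$, Jensen's inequality then gives

$$\sum_{z\in\{0,\pm h\}}\mathbb E_z(|G-G'|-y)_+\ge h/8.\tag{13}$$

*Step 2: the instance.* Let $k=\lfloor(S-1)(A-1)/8\rfloor\ge n/64$. Assign $2k$ coins to each of the values $0,h,-h,u/2$, and set the remaining parameters to zero. Match the $8k$ assigned coins into twins $(j,j')$ with equal parameters. Put

$$d_{t,j}=w_t(\hat\sigma_{t,j}-\hat\sigma_{t,j'}),\qquad d^*=\max_{t,j}|d_{t,j}|.$$

The vectors $d_t$ are martingale differences whose sum has entries $\hat Q_j-\hat Q_{j'}$. This sum has mean-square sup norm at most $4\epsilon^2$. Each increment is at most twice the largest partial sum in norm, so Doob's inequality gives

$$\mathbb E(d^*)^2\le64\epsilon^2.\tag{14}$$

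*Step 3: the total weight is not small.* For an assigned coin $i$, let

$$M_i=\sum_tw_t\big(\hat\sigma_{t,i}-\mathbb E[\hat\sigma_{t,i}\mid\mathcal F_{t-1}]\big).$$

For twins, $M_j$ and $M_{j'}$ are orthogonal, have equal variance, and differ by $\hat Q_j-\hat Q_{j'}$. Hence $\mathbb EM_i^2\le2\epsilon^2$.

Take assigned coins $i,o$ with $\theta_i=u/2$ and $\theta_o=0$, and put $F=Y_i-M_i+M_o$. By (11), $\|F-u/4\|_2\le5\epsilon$. By (2) and (10),

$$F\le\tfrac u2(X_+-X_-)+2b(X_++X_-)\le uX_+.$$

Chebyshev's inequality gives

$$\mathbb P(X_+<1/8)\le(40\epsilon/u)^2\le1/4.\tag{15}$$

*Step 4: the first large jump.* Let $\lambda=y/(16T)$ and

$$\zeta_{t,j}=\mathbb E\big[|d_{t,j}|\,\mathbf 1\{|d_{t,j}|>\lambda\}\mid\mathcal F_{t-1}\big].$$

In a round with $w_tx_t\ge1/(16T)$, inequality (13) gives $\sum_j\zeta_{t,j}\ge w_tx_t\,kh/8$. The other rounds contribute at most $1/16$ to $X_+$. Therefore

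$$\sum_{t,j}\zeta_{t,j}\ge\frac{kh}8\Big(X_+-\frac1{16}\Big)_+.\tag{16}$$

Order the indices $(t,j)$ lexicographically. Let $E_{t,j}$ be the event that no earlier increment exceeds $\lambda$ in absolute value. Since calls within a round are conditionally independent,

$$\begin{aligned}\mathbb E[d^*;d^*>\lambda]&\ge\sum_{t,j}\mathbb E\big[|d_{t,j}|;\,E_{t,j}\cap\{|d_{t,j}|>\lambda\}\big]\\&=\sum_{t,j}\mathbb E[\zeta_{t,j};E_{t,j}]\ \ge\ \mathbb E\Big[\sum_{t,j}\zeta_{t,j};\,d^*\le\lambda\Big].\end{aligned}$$

By (14), the left side is at most $64\epsilon^2/\lambda$.

Suppose $\lambda\ge16\epsilon$. Then (14) and (15) give $\mathbb P(d^*\le\lambda,\ X_+\ge1/8)\ge1/2$. By (16), the right side is at least $kh/256\ge c\epsilon$, so $\lambda\le C\epsilon$. This bound also holds trivially when $\lambda<16\epsilon$. Since $\lambda=c_1/(16hTB)$, we conclude that $TB\ge c/(h\epsilon)$. ∎

### B.2 Proof of Theorem 5.4

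Put $\Lambda=\kappa/(1-\gamma)$ and $\rho=(1+\gamma)/2$. Since $\mathbf H[0]=r$, contraction gives $\|Q^*\|_H\le\Lambda$. Choose

$$T=\Big\lceil\frac{\log(2\Lambda/\epsilon)}{\log(1/\rho)}\Big\rceil,\qquad\epsilon_t=c_0\,\epsilon\,\rho^{-(T-t)/2}\quad(1\le t\le T),$$

where $c_0\le1$ depends only on $\gamma$ and $\kappa$. We have $\epsilon_t\le c_0\sqrt{2\Lambda}$, so a small $c_0$ ensures $2\kappa\epsilon_t\le\rho-\gamma$.

Start from $Q_0=0$. In round $t$, apply the $(\epsilon_t,c_0b)$-estimator of Theorem 4.1(b) to $V_t=V_{Q_{t-1}}$, rescaled by its span. Let $Q_t$ be $r+\hat\sigma_t$, shifted to vanish at $(0,0)$. The bias claims follow from Appendices A.6 and A.7.

Let $e_t=(\mathbb E\|Q_t-Q^*\|_H^2)^{1/2}$. Since $\|V_t\|_{\rm sp}\le\Lambda+\|Q_{t-1}-Q^*\|_H$,

$$e_t\le\gamma e_{t-1}+2\kappa\epsilon_t(\Lambda+e_{t-1})\le\rho e_{t-1}+2\kappa\Lambda\epsilon_t.$$

Unrolling gives $e_T\le\rho^T\Lambda+2\kappa\Lambda c_0\epsilon/(1-\sqrt\rho)$, which is at most $\epsilon$ for small $c_0$. Both $Q_T$ and $Q^*$ vanish at $(0,0)$, so $\|Q_T-Q^*\|_\infty\le\|Q_T-Q^*\|_H$.

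Finally, $\log(\epsilon_t/(c_0b))\le(1+T-t)K$, because $\log(1/\rho)\le\log2\le K$. The total cost is therefore at most

$$Cc_0^{-2}\,\Psi(\epsilon,b)\sum_{j\ge0}\rho^j(1+j)^2=O_{\gamma,\kappa,\bar u}\big(\Psi(\epsilon,b)\big).\qquad∎$$
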